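# HOW FAR THE STAY-ON-A-WINNER RULE EXTENDS IN THE BERNOULLI TWO-ARMED BANDIT

Claude

*Autonomous unpublished manuscript*

A gambler makes $n$ pulls on two Bernoulli arms and maximizes the expectation of a nondecreasing utility $U$ of the number of successes. Berry (1972) proved the stay-on-a-winner rule for independent arms and linear $U$. This paper gives examples that limit the removal of these two assumptions, together with matching positive results. The rule holds for every joint prior distribution if and only if $U$, assumed nonconstant, has a single step, so that the aim is to reach a target number of successes. When one arm is known and the positive increments of $U$ are consecutive, the rule holds for all $n$ and all priors if and only if the increments are log-concave. The same condition is necessary and sufficient for two independent unknown arms when $U$ is convex. The result for targets is false for three arms.

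**1. Introduction and statement of the problem.** Two arms, $\mathscr R$ and $\mathscr L$, have success probabilities $\rho$ and $\lambda$. The pair $(\rho,\lambda)$ has an initial distribution $\Pi$ on the unit square, and given $(\rho,\lambda)$ all pulls are independent. A *procedure*, which may be randomized, chooses an arm at each of $n\ge2$ stages in the light of the earlier results. It is *optimal* if it maximizes $EU(S)$, where $S$ is the total number of successes and $U$ is nondecreasing. It *stays on winners* if it never changes arms immediately after a success.

Write
$$a_t=U(t+1)-U(t)\ge0$$
for the increments of $U$. Three definitions are needed.

- $U$ is a *target* if exactly one of $a_0,\dots,a_{n-1}$ is positive. If that one is $a_{k-1}$, the objective is to maximize $P(S\ge k)$.
- The increments are *log-concave* if the positive ones are consecutive and $a_{t+1}^2\ge a_ta_{t+2}$ for all $t$.
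- $\Pi$ is *separated* if there is a constant $\theta\in[0,1]$ with $(\rho-\theta)(\lambda-\theta)\le0$ almost surely. In particular, $\Pi$ is separated if one arm is known.

The stay-on-a-winner rule asserts that an optimal arm which yields a success is optimal again at the next stage. Berry (1972, Theorem 6.2) proves it for linear $U$ and independent $\rho$ and $\lambda$, and draws attention to both assumptions. The problem here is to find out how far they can be relaxed.

Section 4 shows that independence can be dropped altogether for targets, and for no other nonconstant utility. Sections 5 and 6 show that log-concavity of the increments is exactly what is needed in place of linearity in two settings: separated distributions (when the positive increments are consecutive), and independent arms with convex $U$. Necessity comes from an example with one known arm and one uniformly distributed arm. It shows, for instance, that the rule fails for $U(s)=\log(1+s)$. With independent arms the rule holds for $U(s)=s$ and for $U(s)=2^s$, but it fails for their sum.

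One case is not settled. For two independent unknown arms, the sufficiency of log-concavity is proved only when $U$ is convex or a target, or when $\Pi$ is separated.

The earlier work on the rule known to me concerns additive rewards. Bradt, Johnson, and Karlin (1956) prove it when one arm is known and show that it can fail for dependent arms. Quisel (1965) gives another proof for independent arms. Berry and Fristedt (1985) consider discounting, and Yu (2011) gives a version for exponential families. Samaranayake (1992), extending work of Kolonko and Benzing (1985), obtains the rule for negatively correlated arms and for a class of positively correlated arms. Theorem 4.1 below changes the objective and needs no restriction on the dependence.

Targets are studied by Nouiehed and Ross (2018), and general utilities by Chen, Lin, and Zhang (2022). Those papers concern myopic play in the problem of Feldman (1962), where the distributions of the arms are known up to their labels. The bandits with a goal of Berry and Fristedt (1980) are different: there a fortune must rise to one level before it falls to another.

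Two tools are borrowed. The recursion in Section 2 is that of Fabius and van Zwet (1970) and Berry (1972), and Chen, Lin, and Zhang use it with general utilities in Feldman's problem. Lemma 3.1 adapts the monotonicity argument of Fabius and van Zwet to general $U$. The new ingredients are the weighted inequality of Lemma 3.3, the choice of its weights, and the examples. No novelty is claimed for the linear cases of Theorems 4.2 and 5.1.

**2. The function $D(I)$.** In this section the advantage of $\mathscr R$ over $\mathscr L$ is expressed recursively.

A *pattern* $I=(r,r',l,l')$ records $r$ successes and $r'$ failures on $\mathscr R$, and $l$ successes and $l'$ failures on $\mathscr L$. Put $|I|=r+r'+l+l'$. The commuting operators $\sigma_R,\varphi_R,\sigma_L,\varphi_L$ add 1 to $r,r',l,l'$ respectively. With $0^0=1$, let
$$\Lambda_I=\rho^r(1-\rho)^{r'}\lambda^l(1-\lambda)^{l'},\qquad \nu(I)=\int\Lambda_I\,d\Pi .$$

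Let $W(I)$ be $\nu(I)$ times the maximal conditional expected utility given $I$. Then $W(I)=U(r+l)\nu(I)$ when $|I|=n$. For $|I|<n$ we have $W=\max\{W^{\mathscr R},W^{\mathscr L}\}$, where
$$W^{\mathscr R}(I)=W(\sigma_RI)+W(\varphi_RI),\qquad W^{\mathscr L}(I)=W(\sigma_LI)+W(\varphi_LI).$$
Define $D=W^{\mathscr R}-W^{\mathscr L}$. A procedure is optimal if and only if, with probability one, it pulls $\mathscr R$ whenever $D>0$ and $\mathscr L$ whenever $D<0$.

At the last stage,
$$D(I)=a_{r+l}\int(\rho-\lambda)\Lambda_I\,d\Pi,\qquad |I|=n-1. \tag{2.1}$$
Following Berry, write $D^+=\max\{D,0\}$ and $D^-=\min\{D,0\}$. For $|I|\le n-2$, substitute $W=W^{\mathscr L}+D^+$ in the formula for $W^{\mathscr R}(I)$, and $W=W^{\mathscr R}-D^-$ in the formula for $W^{\mathscr L}(I)$. The terms corresponding to one pull on each arm cancel on subtraction, and so
$$D(I)=A(I)+B(I),\qquad |I|\le n-2, \tag{2.2}$$
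where
$$A(I)=D^+(\sigma_RI)+D^+(\varphi_RI)\ge0,\qquad B(I)=D^-(\sigma_LI)+D^-(\varphi_LI)\le0 .$$
In particular, $D(I)$ is continuous in $a_0,\dots,a_{n-1}$ and the moments of $\Pi$.

Say that *the rule holds* if, for every $I$ with $|I|\le n-2$,
$$D(I)\ge0\ \Rightarrow\ D(\sigma_RI)\ge0,\qquad D(I)\le0\ \Rightarrow\ D(\sigma_LI)\le0. \tag{2.3}$$
In that case some optimal procedure stays on winners: choose an optimal arm at the start and after each failure, and keep it until it fails.

The positive results below establish (2.3). Their hypotheses are symmetric in the arms, so only the first implication needs proof. The examples establish more than the negation of (2.3), namely that no optimal procedure stays on winners.

**3. Fundamental inequalities.** The three lemmas of this section are true for every $\Pi$ and every nondecreasing $U$. The first compares patterns with the same total numbers of successes and failures.

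LEMMA 3.1. *For $|I|\le n-2$,*
$$D(\sigma_RI)\ge D(\sigma_LI),\qquad D(\varphi_LI)\ge D(\varphi_RI).$$

PROOF. When $|I|=n-2$, (2.1) shows that the two differences are $a_{r+l+1}$ and $a_{r+l}$ times $\int(\rho-\lambda)^2\Lambda_I\,d\Pi$. By (2.2), $D$ at any earlier pattern is one fixed nondecreasing function of its values at the four succeeding patterns. Since the operators commute, both inequalities follow by backward induction. □

LEMMA 3.2. *The first implication in (2.3) is true at $I$ unless*
$$D(\sigma_RI)<0<D(\varphi_RI). \tag{3.1}$$

PROOF. Suppose that $D(\sigma_RI)<0$ and that (3.1) is false. Then $A(I)=0$. Lemma 3.1 gives $D(\sigma_LI)<0$, so $B(I)<0$. Hence $D(I)<0$. □

The two patterns in (3.1) have different total numbers of successes, and they will be compared with weights. For $0\le f\le1$ and $|I|\le n-2$, consider the statement
$$J(I,f):\qquad (1-f)\,D(\sigma_RI)\ \ge\ f\,D(\varphi_RI).$$
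Whatever the value of $f$, this statement excludes (3.1). It also implies the same inequality with $D^+$ or $D^-$ in place of $D$. The next lemma carries it back one stage.

LEMMA 3.3. *Let $|I|\le n-3$. Suppose that*
$$J(\sigma_RI,f_1),\quad J(\varphi_RI,f_2),\quad J(\sigma_LI,f_3),\quad J(\varphi_LI,f_4)$$
*are true, where $f_1,f_3<1$ and $f_2,f_4>0$. If $0<f<1$ and*
$$f_3\le f_4,\qquad \frac{f_4}{1-f_3}\ \le\ \frac f{1-f}\ \le\ \frac{f_2}{1-f_1}, \tag{3.2}$$
*then $J(I,f)$ is true.*

PROOF. The first two statements, applied to $D^+$, give
$$(1-f_1)A(\sigma_RI)\ \ge\ D^+(\sigma_R\varphi_RI)\ \ge\ f_2A(\varphi_RI).$$
Since $A\ge0$, (3.2) yields $(1-f)A(\sigma_RI)\ge fA(\varphi_RI)$.

Put $X=D^-(\sigma_R\varphi_LI)$ and $Y=D^-(\varphi_R\sigma_LI)$. By Lemma 3.1,
$$X\ge D^-(\sigma_L\varphi_LI)\ge Y.$$
Use in turn the third statement, the inequality $(f_4-f_3)(X-Y)\ge0$, and the fourth statement. This gives
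$$(1-f_3)B(\sigma_RI)\ \ge\ (1-f_3)X+f_3Y\ \ge\ (1-f_4)X+f_4Y\ \ge\ f_4B(\varphi_RI).$$
Since $B\le0$, (3.2) yields $(1-f)B(\sigma_RI)\ge fB(\varphi_RI)$. Add the inequalities for $A$ and $B$ and use (2.2). □

**4. Results for arbitrary initial distributions.** In this section the arms may be dependent in any way. The rule is proved for targets, and an example is then constructed for every other nonconstant utility.

THEOREM 4.1. *If $U$ is a target, the rule holds for every $\Pi$.*

PROOF. Let $a_{k-1}$ be the positive increment. For a pattern $I$ put
$$x=k-1-(r+l),\qquad y=n-k-(r'+l'),$$
so that $x+y=n-1-|I|$. A success on either arm lowers $x$ by 1, and a failure lowers $y$ by 1. By (2.1) and (2.2), $D(I)=0$ whenever $x<0$ or $y<0$. Thus (3.1) can occur only if $x,y\ge1$. It is therefore enough to prove $J(I,x/(x+y))$ whenever $|I|\le n-2$ and $x,y\ge0$.

If $x=0$ then $D(\sigma_RI)=0$, and if $y=0$ then $D(\varphi_RI)=0$. In either case the statement is true. If $x,y\ge1$, induction on $x+y$ supplies the four statements in Lemma 3.3, with
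$$f_1=f_3=\frac{x-1}{x+y-1},\qquad f_2=f_4=\frac{x}{x+y-1}.$$
All three ratios in (3.2) equal $x/y$, so that lemma applies. Lemma 3.2 completes the proof. □

THEOREM 4.2. *If at least two of $a_0,\dots,a_{n-1}$ are positive, there is a two-point distribution $\Pi$ for which no optimal procedure stays on winners.*

REMARK. As in the linear example of Bradt, Johnson, and Karlin (1956), successes on $\mathscr R$ will be evidence that $\mathscr L$ is better. The weights are chosen so that the evidence becomes decisive just as the first step of $U$ is secured.

PROOF OF THEOREM 4.2. Put $C=U(n)-U(0)$. Suppose first that the two success probabilities have fixed values $p>q$, that $t$ successes have occurred, and that $m$ pulls remain. Compare any continuation with the one that always uses the better arm, generating the outcomes at each stage from a common uniform variable. This gives two bounds.

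- The loss in expected utility is at most $m(p-q)C$.
- If the continuation begins with the worse arm, the loss is at least $(p-q)Ea_{t+Z}$, where $Z$ is binomial $(m-1,p)$.

Let $a_{j-1}$ be the first positive increment, so that $1\le j\le n-1$. For small $\delta>0$, let $\Pi$ put mass $w=\delta^{j+1/2}$ at $(\tfrac13,\tfrac23)$ and mass $1-w$ at $(\delta,0)$. Write $I_i=(i,0,0,0)$.

For $i<j$, compare always pulling $\mathscr R$ with the best continuation that begins with $\mathscr L$. The result is
$$D(I_i)\ \ge\ (1-w)\,\delta^{i}\cdot\delta\cdot a_{j-1}\delta^{j-1-i}(1-\delta)^n-wC .$$
The first term has order $\delta^j$, so $D(I_i)>0$ for small $\delta$.

At $I_j$, compare always pulling $\mathscr L$ with the best continuation that begins with $\mathscr R$. With $Z$ binomial $(n-j-1,\tfrac23)$,
$$-D(I_j)\ \ge\ w\,3^{-j-1}Ea_{j+Z}-\delta^{j}\cdot n\delta C .$$
There is a second positive increment, so $Ea_{j+Z}>0$. Hence $D(I_j)<0$ for small $\delta$.

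Every optimal procedure therefore has positive probability of obtaining $j$ successes on $\mathscr R$ and then pulling $\mathscr L$. □

These two theorems give a characterization, which can also be stated without an initial distribution.

THEOREM 4.3. *Fix $n\ge2$, and let $U$ be nondecreasing and nonconstant on $\{0,\dots,n\}$. The following are equivalent.*

(a) *$U$ is a target.*

(b) *The rule holds for every $\Pi$.*

(c) *For every $\Pi$, some optimal procedure stays on winners.*

(d) *For every procedure there is a randomized procedure that stays on winners and has at least as large an expected utility at every point $(\rho,\lambda)$.*

PROOF. Theorems 4.1 and 4.2 give (a) ⇒ (b) ⇒ (c) ⇒ (a). Applying (d) to an optimal procedure gives (c).

Assume (c), and let $u(\rho,\lambda)$ be the expected utility of a given procedure. Let $u_1,\dots,u_M$ be the expected utilities of the finitely many nonrandomized procedures that stay on winners. All these functions are polynomials. As $\Pi$ varies, the vectors $\big(\int(u_i-u)\,d\Pi\big)_{i\le M}$ form a compact convex set, and by (c) each of them has a nonnegative coordinate. The minimax theorem provides probabilities $p_i$ such that
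$$\sum_i p_i\int(u_i-u)\,d\Pi\ge0\qquad\text{for every }\Pi.$$
Taking one-point distributions $\Pi$ gives (d). □

**5. Results that depend on the initial distribution.** In the proof of Theorem 4.1, the weight $f$ is the proportion of successes needed to make the last pull decisive. In this section it is replaced by an average proportion, each outcome being weighted by the increment that would be at stake on the last pull.

THEOREM 5.1. *Suppose that the increments of $U$ are log-concave. The rule holds for every $n$ if either*

(i) *$\Pi$ is separated, or*

(ii) *$\rho$ and $\lambda$ are independent and $U$ is convex.*

REMARK. The linear case of (ii) is Berry's rule in its weak form (2.3). Other utilities covered by (ii) are $s^2$, $\max\{s-k,0\}$, and $c^s$ with $c>1$. Part (i) also covers $\min\{s,k\}$ and $-c^s$ with $0<c<1$.

The proof uses Chebyshev's inequality: two nondecreasing functions of one random variable have nonnegative covariance. For nonnegative weights $u_i$, not all zero, let $M_u(g)=\sum u_ig_i/\sum u_i$. If the weights $v_i$ are positive, Chebyshev's inequality gives
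$$M_u(g)\le M_v(g)\quad\text{whenever $g_i$ is nondecreasing and $u_i/v_i$ is nonincreasing.} \tag{5.1}$$

PROOF OF THEOREM 5.1. By Lemma 3.2 it is enough to exclude (3.1). Its inequalities are strict and $D$ is continuous, so the data may be replaced by approximations.

Apply the map $z\mapsto\varepsilon+(1-2\varepsilon)z$ to $\rho$, $\lambda$, and in case (i) to $\theta$. This preserves (i) and (ii) and moves all the probabilities into $(0,1)$. If $a_0,\dots,a_{n-1}$ all vanish, there is nothing to prove. Otherwise extend their positive block in both directions by terms that shrink by a factor $\varepsilon$ at each step away from it. For small $\varepsilon$ this preserves log-concavity, and a nondecreasing sequence remains nondecreasing. We may thus assume that $a_0,\dots,a_{n-1}$ are positive.

*The weights.* Associate with $I$ the law $P_I$ of an exchangeable zero-one sequence. In case (i) the terms are independent with mean $\theta$. In case (ii) they are distributed as further pulls on $\mathscr R$ given $I$. In both cases $P_I$ does not depend on $(l,l')$. Also, given that the first term is 1 or 0, the remaining terms have law $P_{\sigma_RI}$ or $P_{\varphi_RI}$ respectively.

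For $|I|\le n-2$, let $t=r+l$, let $T$ be the sum of the first $n-1-|I|$ terms, and set
$$f(I)=\frac{E_I(T\,a_{t+T})}{(n-1-|I|)\,E_I(a_{t+T})}\in(0,1).$$
The statement $J(I,f(I))$ will be proved by backward induction.

*The first step.* Let $|I|=n-2$, and let $q$ be the mean of one term under $P_I$. Then $f/(1-f)=qa_{t+1}/((1-q)a_t)$. By (2.1), $(1-f)D(\sigma_RI)-fD(\varphi_RI)$ is a positive multiple of
$$\int(\rho-q)(\rho-\lambda)\Lambda_I\,d\Pi .$$
In case (i) we have $q=\theta$, and the integrand is nonnegative. In case (ii) the integral equals $\nu(I)\operatorname{Var}(\rho\mid I)\ge0$.

*The induction step.* Let $N=n-2-|I|\ge1$. Put $f=f(I)$, and let $f_1,\dots,f_4$ be the values of $f(\cdot)$ at $\sigma_RI,\varphi_RI,\sigma_LI,\varphi_LI$. We must verify (3.2).

Denote the first $N+1$ terms by $X_0,\dots,X_N$. Let $Q$ be their law under $P_I$ reweighted by $a_{t+X_0+\dots+X_N}$. Then $Q$ is exchangeable, and
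$$f=Q(X_0=1),\qquad f_1=Q(X_1=1\mid X_0=1),\qquad f_2=Q(X_1=1\mid X_0=0).$$
Hence $f(1-f_1)=(1-f)f_2$. The last inequality in (3.2) is therefore an equality.

Let $b_i=a_{t+i}$ for $0\le i\le N+1$, and let $\pi_i=P_I(X_1+\dots+X_N=i)$ for $0\le i\le N$. Put
$$u_i=\pi_ib_{i+1},\qquad v_i=\pi_ib_i .$$
Then $f_3=M_u(i/N)$ and $f_4=M_v(i/N)$. The ratios $c_i=b_{i+1}/b_i$ are nonincreasing, so $f_3\le f_4$ by (5.1).

In case (i), $f_3=f_1$ and $f_4=f_2$, and (3.2) is proved. In case (ii) it remains to show that
$$(1-f)f_4+ff_3-f\le0. \tag{5.2}$$

Let $q_i=P_I(X_0=1\mid X_1+\dots+X_N=i)$. This is a posterior mean of $\rho$ after $i$ successes in $N$ further pulls, and so it is nondecreasing in $i$. Put
$$e_i=u_i-v_i,\qquad w_i=v_i+q_ie_i,\qquad g_i=i/N-f.$$
Convexity of $U$ gives $e_i\ge0$. The weights $w_i$ are proportional to the law of $X_1+\dots+X_N$ under $Q$. Consequently
$$\sum g_iw_i=0,\qquad \frac f{1-f}=\frac{\sum q_iu_i}{\sum(1-q_i)v_i}. \tag{5.3}$$

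Define
$$K=\frac{1-f}{\sum v_i}+\frac f{\sum u_i},\qquad \gamma=\frac f{K\sum u_i}.$$
By the first part of (5.3), the left side of (5.2) equals
$$K\sum g_i(v_i+\gamma e_i)=-K\sum g_i(q_i-\gamma)e_i. \tag{5.4}$$
This is zero if all the $e_i$ vanish, so suppose that they do not.

Let $\alpha=M_u(q)$ and $\beta=M_v(q)$. By (5.1), $\alpha\le\beta$. The second part of (5.3) gives $\gamma/(1-\gamma)=\alpha/(1-\beta)$, and so
$$\gamma=\frac{\alpha}{1+\alpha-\beta}\ge\alpha.$$
Since $e_i/u_i=1-1/c_i$ is nonincreasing, (5.1) gives $M_e(q)\le\alpha\le\gamma$.

Next,
$$\frac{e_i}{w_i}=\frac{c_i-1}{1+q_i(c_i-1)}$$
is nonincreasing, because $c_i-1$ is nonnegative and nonincreasing while $q_i$ is nondecreasing. Hence $M_e(g)\le M_w(g)=0$. A final use of Chebyshev's inequality gives
$$M_e\big(g\,(q-\gamma)\big)\ \ge\ M_e(g)\,M_e(q-\gamma)\ \ge\ 0 .$$
By (5.4) this proves (5.2), and Lemma 3.3 completes the induction. □

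**6. Necessity of log-concavity.** This section shows that a single violation of log-concavity among positive increments, however slight, destroys the rule. Here $U$ is defined on all the nonnegative integers.

THEOREM 6.1. *Suppose that $a_ta_{t+2}>a_{t+1}^2>0$ for some $t$. For every sufficiently large $n$ there is a $p\in(0,1)$ such that, if $\rho=p$ is known and $\lambda$ is uniform on $[0,1]$, no optimal procedure stays on winners.*

REMARK. The arm abandoned after a success will be the known one. That success carries no information. It makes exploration attractive by raising the worth of a second further success relative to a first.

Some notation and a lemma are needed. When $\rho=p$, write $D(I)=\nu(I)\Delta_m(s;L)$, where $m=n-|I|$, $s=r+l$, and $L$ is the current distribution of $\lambda$. Let $\mu$ be the mean of $L$, and let $\sigma L$ and $\varphi L$ be its updates after a success and a failure. Equations (2.1) and (2.2) become $\Delta_1(s;L)=a_s(p-\mu)$ and
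$$\begin{aligned}\Delta_m(s;L)={}&p\,\Delta^+_{m-1}(s+1;L)+(1-p)\,\Delta^+_{m-1}(s;L)\\&+\mu\,\Delta^-_{m-1}(s+1;\sigma L)+(1-\mu)\,\Delta^-_{m-1}(s;\varphi L).\end{aligned} \tag{6.1}$$

Fix a real number $x$. For a large integer $N$ put
$$p=\frac{t+1}{N-x},\qquad v=\frac{t+1}{N^2}.$$
For each fixed integer $j$, let $L_j$ be the beta distribution with parameters $t+1$ and $N+j-t-1$. Its mean is $(t+1)/(N+j)$, and $\varphi L_j=L_{j+1}$.

LEMMA 6.1. *Fix $m\ge1$, $j$, and $s$ with $a_s,a_{s+1}>0$. If*
$$x+j-(m-1)\,a_{s+1}/a_s$$
*is not zero, then $\Delta_m(s;L_j)$ has its sign for all sufficiently large $N$.*

PROOF. Under any procedure, the probability of at least one success in $m$ pulls is at most $m(p+\mu)$. Hence $\Delta_m(s;L)=O(1/N)$ for $L=L_j$, $\sigma L_j$, or $\sigma^2L_j$.

The mean of $\sigma L_j$ is $p+1/N+O(N^{-2})$. It follows by induction on $m$ that, for all fixed $m$, $s$, and $j$,
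$$N\Delta_m(s;\sigma L_j)\to-a_s. \tag{6.2}$$
Indeed, take $L=\sigma L_j$ in (6.1) and multiply by $N$. The first and third terms are $O(1/N)$, the second tends to 0, and the fourth tends to $-a_s$.

The mean of $L_j$ is $p-v(x+j+o(1))$. A second induction shows, for all fixed $m$, $s$, and $j$, that $\Delta_m(s;L_j)/v\to d_m(x+j)$. Here $d_m$, which depends on $s$, is given by
$$d_1(z)=a_sz,\qquad d_m(z)=d^+_{m-1}(z)-a_{s+1}+d^-_{m-1}(z+1).$$
To see this, take $L=L_j$ in (6.1) and divide by $v$. The first term is $O(p)$, and the third tends to $-a_{s+1}$ by (6.2). The other two converge by the induction hypothesis.

Now let $a_s,a_{s+1}>0$, and put $G_m(z)=a_sz-(m-1)a_{s+1}$. We claim that $d_m=G_m$ where $G_m\ge0$, and that $d_m<0$ where $G_m<0$. This is clear for $m=1$. Assume it for $m-1$, so that $d_{m-1}^+=G_{m-1}^+$.

If $G_m(z)\ge0$, then $G_{m-1}(z)$ and $G_{m-1}(z+1)$ are positive, and so $d_m(z)=G_m(z)$. If $G_m(z)<0$, then
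$$d_m(z)\le G_{m-1}^+(z)-a_{s+1}=\max\{G_m(z),-a_{s+1}\}<0 .$$
This proves the claim and the lemma. □

PROOF OF THEOREM 6.1. Put $c=a_{t+1}/a_t$ and $c'=a_{t+2}/a_{t+1}$, so that $0<c<c'$. Choose $m\ge3$ with $mc<(m-2)c'$. Take $x=mc$ and an integer $H>x$. By Lemma 6.1, for all large $N$,
$$\Delta_{m+j}(t;L_{-j})<0\quad(1\le j\le H),\qquad \Delta_m(t;L_0)>0,\qquad \Delta_{m-1}(t+1;L_0)<0. \tag{6.3}$$

Let $n=N-2+m$. Consider the history consisting of $t$ successes on $\mathscr L$ followed by $N-t-2$ failures on $\mathscr L$. It leads from the uniform distribution to $L_0$ and leaves $m$ pulls. By (6.3), $D<0$ at the $H$ patterns that immediately precede its end.

At every earlier pattern of this history the mean of $\lambda$ exceeds $p$, for it is either at least $\tfrac12$ or equal to $(t+1)/(N-j)$ with $j>H>x$. For any fixed $L$ with mean above $p$, induction in (6.1) gives $\Delta_{m'}(s;L)\le0$ for all $m'$ and $s$, because the two nonnegative terms involve the same $L$.

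At these earlier patterns, then, only the two nonpositive terms of (6.1) are present. One of them is a positive multiple of $\Delta^-$ at the next pattern of the history. Working backward, we find that $D<0$ at all these patterns too.

Every optimal procedure therefore follows this history with positive probability. By (6.3) it then pulls $\mathscr R$, and if that pull succeeds it pulls $\mathscr L$. □

THEOREM 6.2. *Let $U$ be nondecreasing on the nonnegative integers, and suppose that its positive increments are consecutive. The following are equivalent.*

(a) *The increments are log-concave.*

(b) *The rule holds for every $n$ and every separated $\Pi$.*

(c) *For every $n$ and $p$, if $\rho=p$ and $\lambda$ is uniform, some optimal procedure stays on winners.*

*If $U$ is convex, they are also equivalent to*

(d) *The rule holds for every $n$ and every $\Pi$ under which the arms are independent.*

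PROOF. By Theorem 5.1, (a) implies (b), and for convex $U$ it implies (d). Each of (b) and (d) implies (c). If (a) is false, then $a_ta_{t+2}>a_{t+1}^2$ for some $t$. The positive increments are consecutive, so $a_{t+1}>0$, and Theorem 6.1 contradicts (c). □

The positive increments are consecutive whenever $U$ is strictly increasing, convex, or concave. Each of $\log(1+s)$, $\sqrt s$, and $s+2^s$ violates (a) at $t=0$.

A long horizon is not always needed. Let $n=3$, let $U$ take the values $0,8,9,10$, let $\rho=11/20$, and let $\lambda$ be uniform. At the initial pattern $I$, (2.1) and (2.2) give
$$D(\sigma_RI)=-\tfrac{11}{2400},\qquad D(\varphi_RI)=\tfrac{537}{8000},\qquad D(\sigma_LI)=-\tfrac1{15},\qquad D(\varphi_LI)>0 .$$
Hence $D(I)=\tfrac{537}{8000}-\tfrac1{15}=\tfrac{11}{24000}>0$. Every optimal procedure begins with $\mathscr R$, keeps it after a failure, and leaves it after a success.

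**7. Two further examples.** The loss from staying on winners in Theorem 4.2 is very small. The first example here shows that for linear utility it can approach half a success, which is within a factor of two of the worst possible.

THEOREM 7.1. *Let $U(s)=s$. The supremum, over $n$ and $\Pi$, of the loss from being required to stay on winners lies between $\tfrac12$ and $1$.*

PROOF. For the upper bound, regard the outcomes on each arm as a list drawn in advance. Given a procedure, let a second procedure simulate it on these lists. Whenever the simulation calls for an entry not yet seen, the second procedure pulls that arm through its next failure, stopping when it has made $n$ pulls in all. This procedure stays on winners.

Each procedure uses $n$ entries. On one of the arms, therefore, the second uses no more entries than the first and has no more failures. On the other arm each of its runs begins at an entry used by the first, so it has at most one additional failure.

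For the lower bound, let $h$ be a large integer and $n=h^5$. Let $\Pi$ put mass $\tfrac12$ at each of $(1-h^{-1},0)$ and $(1-h^{-4},1)$. Measure regret against $n\max\{\rho,\lambda\}$.

Consider the procedure that begins with $h^2$ pulls on $\mathscr R$. If any of them fails, it keeps $\mathscr R$ to the end. Otherwise it pulls $\mathscr L$ until a failure and $\mathscr R$ thereafter. Its regret is at most $(1-h^{-1})^{h^2}$ at the first point. At the second point its regret is at most $h^{-2}+h^{-2}\cdot nh^{-4}$. Both bounds tend to 0.

Any procedure that begins with $\mathscr L$ has regret at least $1-h^{-1}$ at the first point. One that begins with $\mathscr R$ and stays on winners has regret at least $1-(1-h^{-4})^n$ at the second. Both bounds tend to 1. □

The second example shows that Theorem 4.1 does not extend to three arms.

THEOREM 7.2. *For every $\varepsilon>0$ there are an $n$ and a five-point initial distribution for three arms with the following property. The target $S\ge n-1$ can be reached with probability greater than $1-\varepsilon$, but no procedure that stays on winners reaches it with probability greater than $\tfrac45+\varepsilon$.*

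PROOF. Let $h$ be a large integer and $n=h^4$. Give equal mass to five points, at which the *failure* probabilities are as follows.

| Point | Arm 1 | Arm 2 | Arm 3 |
|---|---|---|---|
| 1 | $1$ | $0$ | $1$ |
| 2 | $h^{-1}$ | $h^{-1}$ | $0$ |
| 3 | $h^{-3}$ | $1$ | $0$ |
| 4 | $h^{-3}$ | $0$ | $1$ |
| 5 | $0$ | $h^{-1}$ | $1$ |

Pull arm 1 until it fails, but at most $h^2$ times, and then continue as follows.

- If it fails on the first pull, use arm 2 to the end.
- If it fails on a later pull, use arm 3 to the end.
- If it does not fail, pull arm 2 until a failure. Finish with arm 3 if that failure comes on the first pull of arm 2, and with arm 1 otherwise.

As $h\to\infty$, with probability tending to 1, the first branch is taken at point 1, the second at point 2, and the third at points 3, 4, and 5. At each point, again with probability tending to 1, any first failure is followed by the use of an arm that never fails. The probability of reaching the target thus tends to 1.

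Now take a procedure that stays on winners. It may be assumed nonrandomized. According as it begins with arm 1, 2, or 3, consider the pair of points $\{3,4\}$, $\{2,5\}$, or $\{1,5\}$. Its first failure time has the same distribution at both points of the pair, and is at most $n/2$ with probability tending to 1.

The next arm is a function of that time and is kept until a second failure. No arm has failure probability zero at both points of the pair. An arm with positive failure probability survives $n/2$ pulls with probability at most $e^{-h/2}$. The probabilities of reaching the target at the two points therefore sum to at most $1+o(1)$, uniformly over the procedures considered. Their average over all five points is at most $\tfrac45+o(1)$. □
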